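# A Short Proof of Universal Consistency for the Sequential Prediction of Unbounded Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Györfi and Ottucsák proved that an exponentially weighted average of truncated partitioning estimates attains, almost surely, the optimal average squared error for every stationary and ergodic process whose outcomes have a finite fourth moment. A shorter proof is given for the same predictor. The squared loss is exp-concave at all late times when the outcome is within the truncation level, and the ergodic theorem shows that the other times are negligible. The proof needs only a finite second moment, finite partitions with shrinking cells, and a truncation exponent in $(0,1/4)$. The corresponding result for binary classification follows.

## I. INTRODUCTION

Let $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ be a stationary and ergodic process with values in $\mathbb R^d\times\mathbb R$. At time $t=1,2,\dots$ a forecaster has seen the outcomes $Y_1^{t-1}=(Y_1,\dots,Y_{t-1})$ and the side information $X_1^t=(X_1,\dots,X_t)$, and must estimate $Y_t$. A strategy $g$ consists of measurable functions $g_t:(\mathbb R^d)^t\times\mathbb R^{t-1}\to\mathbb R$. We abbreviate $g_t(X_1^t,Y_1^{t-1})$ to $g_t$, and measure performance by
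$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .$$
The benchmark is the Bayes predictor given the infinite past, with its mean squared error:
$$m_t=\mathbb E\{Y_t\mid X_{-\infty}^t,Y_{-\infty}^{t-1}\},\qquad L^*=\mathbb E\{(Y_0-m_0)^2\}.$$
Algoet [2] showed that no strategy does better than $L^*$ in the long run. This motivates the following notion.

**Definition 1:** A strategy $g$ is *universally consistent* for a class of stationary and ergodic processes if $L_n(g)\to L^*$ almost surely for every member of the class.

For bounded processes, such strategies were found by Algoet [1], by Morvai, Yakowitz and Györfi [16], and, through aggregation of experts, by Györfi and Lugosi [8]. Nobel [17] and Györfi and Ottucsák [9] used aggregation for unbounded processes. The main theorem of [9] assumes a finite fourth moment, as do its kernel and nearest neighbor analogues by Biau, Bleakley, Györfi and Ottucsák [3]. A second moment is known to suffice for other estimates: see Morvai and Weiss [15] for a recurrence time scheme without side information, and Jones, Kohler and Walk [10] for weak consistency in static forecasting.

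The proof in [9] rests on a second-order regret bound, whose remainder contains fourth powers of the prediction errors and must be estimated separately. It also uses Breiman's generalized ergodic theorem, martingale convergence along nested partitions, and Algoet's lower bound. We prove the theorem without these four ingredients. The idea is to bound the forecaster's loss only at times when the squared loss is exp-concave. No remainder then appears, and the loss at the remaining times is controlled by the tail of $Y_0^2$. The fourth moment and nestedness assumptions drop out as a by-product.

The individual devices are known. Exp-concavity of the squared loss on a bounded range is classical (Kivinen and Warmuth [12], Cesa-Bianchi and Lugosi [4, Section 3.3]) and underlies [8]. Jensen's inequality is used to handle a decreasing learning rate by Kalnishkan and Vyugin [11], in [9] itself, and in [5], [6]. The closest argument to our Lemma 1 is that of Korotin, V'yugin and Burnaev [13], who combine these two devices for unbounded outcomes; see also Mayo, Hadiji and van Erven [14]. Those algorithms tune the learning rate to the data, whereas here the algorithm of [9] is left unchanged. Gaillard and Baudin [7] approximate the Bayes predictor by continuous functions in the bounded case, much as we do in Lemma 2. Our lower bound is a shortened form of the martingale computation behind Corollary 1 of [9].

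Section II describes the predictor and proves its consistency. Section III deduces the classification result of [9].

## II. UNIVERSAL CONSISTENCY OF THE PARTITIONING PREDICTOR

We first recall the strategy of [9]. For $\ell=1,2,\dots$, let $\mathcal P_\ell$ and $\mathcal Q_\ell$ be finite Borel partitions of $\mathbb R$ and $\mathbb R^d$. Write $F_\ell(y)$ and $G_\ell(x)$ for the cells containing $y$ and $x$, and apply these maps to strings coordinatewise. For positive integers $k,\ell$, the *context* at time $t$ is
$$C_t=\big(G_\ell(X_{t-k}^t),\,F_\ell(Y_{t-k}^{t-1})\big).$$
It has finitely many possible values $c$. The average outcome observed in context $c$ before time $n$ is
$$\widehat E_n(c)=\frac{\sum_{k<t<n}Y_t\,I_{\{C_t=c\}}}{\sum_{k<t<n}I_{\{C_t=c\}}},$$
with the convention $0/0=0$. Both $C_t$ and $\widehat E_n$ depend on $(k,\ell)$. Given $\delta>0$, the expert $h^{(k,\ell)}$ predicts
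$$h_n^{(k,\ell)}=T_n\big(\widehat E_n(C_n)\big),\qquad T_n(z)=\max\{-n^\delta,\min\{z,n^\delta\}\}.$$
In particular, it predicts $0$ for $n\le k+1$.

Write $i=(k,\ell)$, and fix numbers $q_i>0$ with sum $1$ and learning rates $\eta_t>0$. Put
$$S_{t,i}=\sum_{s=1}^t(h_s^{(i)}-Y_s)^2,\qquad W_t=\sum_i q_ie^{-\eta_tS_{t-1,i}},\qquad p_{t,i}=\frac{q_ie^{-\eta_tS_{t-1,i}}}{W_t}.$$
The strategy is
$$g_t=\sum_i p_{t,i}\,h_t^{(i)}. \tag{1}$$
Note that $|g_t|\le t^\delta$.

**Theorem 1:** *Let $\eta_t=1/\sqrt t$ and $0<\delta<1/4$. Suppose that, as $\ell\to\infty$,*

*(a) $\operatorname{diam}F_\ell(y)\to0$ for every $y\in\mathbb R$;*

*(b) $\operatorname{diam}G_\ell(x)\to0$ for every $x\in\mathbb R^d$.*

*Then the strategy (1) is universally consistent for the class of stationary and ergodic processes with $\mathbb E\{Y_0^2\}<\infty$.*

This contains Theorem 1 of [9], which assumes $\delta<1/8$, $\mathbb E\{Y_0^4\}<\infty$, and partitions that are nested and asymptotically fine. The last condition says that (a) and (b) hold uniformly on bounded sets.

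Besides elementary integration theory, we use three textbook facts.

* *Birkhoff's ergodic theorem.* The time averages of a fixed integrable function of a stationary and ergodic process converge almost surely to its expectation.
* *Density.* For real random variables $V_1,V_2,\dots$, the bounded continuous functions of finitely many $V_j$ are dense in $L^2(\sigma(V_1,V_2,\dots))$.
* *The strong law for martingale differences* [18, Theorem 3.3.1]. If $Z_t$ are martingale differences with $\sum_t\mathbb E\{Z_t^2\}/t^2<\infty$, then $\frac1n\sum_{t=1}^nZ_t\to0$ almost surely.

The proof needs two lemmas. The first holds for every individual sequence. Call the time $t$ *regular* if
$$2\eta_t(h_t^{(i)}-Y_t)^2\le1\quad\text{for all } i .$$

**Lemma 1:** *If $\eta_t$ is nonincreasing, then for all $n$ and $i$,*
$$\sum_{t\le n,\ t\text{ regular}}(g_t-Y_t)^2\le S_{n,i}+\frac{\ln(1/q_i)}{\eta_{n+1}} .$$

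**Proof.** Let $a_t=(g_t-Y_t)^2$ if $t$ is regular, and $a_t=0$ otherwise. Then
$$W_{t+1}^{\eta_t/\eta_{t+1}}\le\sum_jq_je^{-\eta_tS_{t,j}}=W_t\sum_jp_{t,j}e^{-\eta_t(h_t^{(j)}-Y_t)^2}\le W_te^{-\eta_ta_t}.$$
The first inequality is Jensen's, for the convex function $u^{\eta_t/\eta_{t+1}}$. The last is trivial if $t$ is not regular. If $t$ is regular, it is Jensen's again, because $e^{-\eta_tu^2}$ is concave on the interval $\{u:2\eta_tu^2\le1\}$.

Thus $W_{t+1}^{1/\eta_{t+1}}\le W_t^{1/\eta_t}e^{-a_t}$. Since $W_1=1$, we get
$$q_i^{1/\eta_{n+1}}e^{-S_{n,i}}\le W_{n+1}^{1/\eta_{n+1}}\le e^{-(a_1+\dots+a_n)},$$
and the claim follows on taking logarithms. $\square$

The second lemma supplies nearly optimal experts.

**Lemma 2:** *Under the conditions of Theorem 1, each $L_n(h^{(k,\ell)})$ converges almost surely to a constant $\epsilon_{k,\ell}$, and $\inf_{k,\ell}\epsilon_{k,\ell}\le L^*$.*

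**Proof.** Fix $(k,\ell)$. Almost surely, only contexts $c$ with $\mathbb P\{C_0=c\}>0$ ever occur. For each of these, the ergodic theorem applied to the numerator and denominator gives
$$\widehat E_n(c)\to\mu(c):=\mathbb E\{Y_0\mid C_0=c\}\quad\text{a.s.}$$
There are finitely many contexts, so the truncation is eventually inactive and $h_n^{(k,\ell)}-\mu(C_n)\to0$ almost surely. By the triangle inequality in $\mathbb R^n$, replacing each $h_t^{(k,\ell)}$ by $\mu(C_t)$ changes $L_n(h^{(k,\ell)})^{1/2}$ by $o(1)$. The ergodic theorem therefore gives
$$L_n(h^{(k,\ell)})\to\epsilon_{k,\ell}:=\mathbb E\{(\mu(C_0)-Y_0)^2\}\quad\text{a.s.}$$
This is the least mean squared error attained by any function of $C_0$.

Let $\gamma>0$. Approximating $m_0$ in $L^2$, choose $k$ and a bounded continuous function $\varphi$ of $U=(X_{-k}^0,Y_{-k}^{-1})$ such that $\mathbb E\{(\varphi(U)-Y_0)^2\}<L^*+\gamma$. Fix a point in each cell of $\mathcal P_\ell$ and $\mathcal Q_\ell$, and form $U_\ell$ by replacing each $X_j$ and $Y_j$ in $U$ by the point of its cell. Then $U_\ell$ is a function of the $(k,\ell)$-context $C_0$, and $U_\ell\to U$ by (a) and (b). By dominated convergence, for large $\ell$,
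$$\epsilon_{k,\ell}\le\mathbb E\{(\varphi(U_\ell)-Y_0)^2\}<L^*+\gamma. \qquad\square$$

**Proof of Theorem 1.** If $|Y_t|\le t^\delta$, then $2\eta_t(h_t^{(i)}-Y_t)^2\le8t^{2\delta-1/2}$ for all $i$, and this bound tends to $0$. Hence every sufficiently large irregular time satisfies $|Y_t|>t^\delta\ge|g_t|$. For any fixed integer $M$, it follows that at all but finitely many irregular times,
$$(g_t-Y_t)^2\le4Y_t^2I_{\{|Y_t|>M\}} .$$
Using Lemma 1 for the regular times, we obtain, for every $i$,
$$L_n(g)\le L_n(h^{(i)})+\frac{\sqrt{n+1}}{n}\ln\frac1{q_i}+\frac4n\sum_{t=1}^nY_t^2I_{\{|Y_t|>M\}}+o(1).$$
By Lemma 2 and the ergodic theorem, the right side converges almost surely to $\epsilon_i+4\mathbb E\{Y_0^2I_{\{|Y_0|>M\}}\}$. Taking the infimum over the countably many pairs $(i,M)$ gives
$$\limsup_{n\to\infty}L_n(g)\le L^*\quad\text{a.s.} \tag{2}$$

For the matching lower bound, write
$$(g_t-Y_t)^2=(g_t-m_t)^2+(Y_t^2-m_t^2)-2g_t(Y_t-m_t).$$
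By the ergodic theorem, the averages of $Y_t^2-m_t^2$ tend almost surely to $\mathbb E\{Y_0^2-m_0^2\}=L^*$. The variables $Z_t=g_t(Y_t-m_t)$ are martingale differences with $\mathbb E\{Z_t^2\}\le t^{2\delta}L^*$, so their averages tend almost surely to $0$. Therefore
$$L_n(g)=L^*+\frac1n\sum_{t=1}^n(g_t-m_t)^2+o(1)\quad\text{a.s.} \tag{3}$$
The sum is nonnegative, so (2) and (3) give $L_n(g)\to L^*$ almost surely. $\square$

The same two relations show that the strategy tracks the Bayes predictor.

**Corollary 1:** *With the assumptions of Theorem 1,*
$$\frac1n\sum_{t=1}^n(g_t-m_t)^2\to0\quad\text{a.s.}$$

**Proof.** Combine (2) and (3). $\square$

**Remark.** THE MOMENT CONDITION. For this strategy, the exponent $2$ cannot be lowered. Take $d=1$ and $X_t=Y_t$, where the $Y_t$ are i.i.d. with $\mathbb E\{Y_0^2\}=\infty$ and $\mathbb E|Y_0|^p<\infty$ for all $0<p<2$. Then $L^*=0$. By the second Borel–Cantelli lemma, almost surely $Y_n^2>n$ for infinitely many $n$. For such $n$ we have $L_n(g)\ge(\sqrt n-n^\delta)^2/n$, so $\limsup_nL_n(g)\ge1$.

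## III. CLASSIFICATION OF BINARY LABELS

Suppose now that $Y_t\in\{0,1\}$. A classification strategy $f$ produces guesses $f_t=f_t(X_1^t,Y_1^{t-1})\in\{0,1\}$. Its error frequency and the Bayes error are
$$R_n(f)=\frac1n\sum_{t=1}^nI_{\{f_t\ne Y_t\}},\qquad R^*=\mathbb E\{\min(m_0,1-m_0)\}.$$

**Definition 2:** The strategy $f$ is *Cesàro consistent* if $R_n(f)\to R^*$ almost surely for every stationary and ergodic process with binary labels.

Choose partitions $\mathcal P_\ell$ that satisfy (a) and all separate $0$ from $1$. The experts then match past labels exactly, and truncation has no effect. The classifier of [9] is $f_t=I_{\{g_t>1/2\}}$, with $g$ given by (1).

**Theorem 2:** *If the partitions $\mathcal Q_\ell$ satisfy (b) and $\eta_t=1/\sqrt t$, then $f$ is Cesàro consistent.*

**Proof.** We use the standard plug-in argument, as in [9]. The conditional probability of an error, given $X_{-\infty}^t$ and $Y_{-\infty}^{t-1}$, is $r_t=f_t(1-m_t)+(1-f_t)m_t$. The variables $I_{\{f_t\ne Y_t\}}-r_t$ are bounded martingale differences, so $R_n(f)-\frac1n\sum_{t=1}^nr_t\to0$ almost surely.

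If $r_t$ exceeds $\min(m_t,1-m_t)$, then the excess is $|2m_t-1|$ and $1/2$ lies between $g_t$ and $m_t$. Hence
$$0\le r_t-\min(m_t,1-m_t)\le2|g_t-m_t| .$$
The averages of the right side tend almost surely to $0$, by Corollary 1 and the Cauchy–Schwarz inequality. The averages of $\min(m_t,1-m_t)$ tend almost surely to $R^*$, by the ergodic theorem. $\square$

## REFERENCES

[1] P. Algoet, "Universal schemes for prediction, gambling and portfolio selection," *Ann. Probab.*, vol. 20, pp. 901–941, 1992.

[2] P. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Trans. Inform. Theory*, vol. 40, pp. 609–633, 1994.

[3] G. Biau, K. Bleakley, L. Györfi and G. Ottucsák, "Nonparametric sequential prediction of time series," arXiv:0801.0327.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] A. Chernov and F. Zhdanov, "Prediction with expert advice under discounted loss," arXiv:1005.1918.

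[6] S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. Mach. Learn. Res.*, vol. 15, pp. 1281–1316, 2014.

[7] P. Gaillard and P. Baudin, "A consistent deterministic regression tree for non-parametric prediction of time series," arXiv:1405.1533.

[8] L. Györfi and G. Lugosi, "Strategies for sequential prediction of stationary time series," in *Modeling Uncertainty*. Kluwer, 2002.

[9] L. Györfi and G. Ottucsák, "Sequential prediction of unbounded stationary time series," *IEEE Trans. Inform. Theory*, vol. 53, pp. 1866–1872, 2007.

[10] D. Jones, M. Kohler and H. Walk, "Weakly universally consistent forecasting of stationary and ergodic time series," *IEEE Trans. Inform. Theory*, vol. 58, pp. 1191–1202, 2012.

[11] Y. Kalnishkan and M. V. Vyugin, "The weak aggregating algorithm and weak mixability," in *Proc. COLT*, 2005, pp. 188–203.

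[12] J. Kivinen and M. K. Warmuth, "Averaging expert predictions," in *Proc. EuroCOLT*, 1999.

[13] A. Korotin, V. V'yugin and E. Burnaev, "Online algorithm for aggregating experts' predictions with unbounded quadratic loss," arXiv:2501.06505.

[14] J. J. Mayo, H. Hadiji and T. van Erven, "Scale-free unconstrained online learning for curved losses," in *Proc. COLT*, 2022; arXiv:2202.05630.

[15] G. Morvai and B. Weiss, "Nonparametric sequential prediction for stationary processes," *Ann. Probab.*, vol. 39, pp. 1137–1160, 2011.

[16] G. Morvai, S. Yakowitz and L. Györfi, "Nonparametric inference for ergodic, stationary time series," *Ann. Statist.*, vol. 24, pp. 370–379, 1996.

[17] A. B. Nobel, "On optimal sequential prediction for general processes," *IEEE Trans. Inform. Theory*, vol. 49, pp. 83–98, 2003.

[18] W. F. Stout, *Almost Sure Convergence*. Academic Press, 1974.
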